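# JOINT-SHIFT ROBUST RLHF IS χ²-REGULARIZED RLHF: AN EXACT SOLUTION, AND HARDNESS FOR LINEAR SHIFTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent formulation of distributionally robust (DR) alignment maximizes the worst-case win rate against the reference policy when contexts and preferences shift under one KL budget. We ask which policy solves this problem. When preferences may shift arbitrarily, even to cyclic ones, the unique maximizer of the worst-case win rate is exactly the χ²-regularized RLHF policy. The least favorable preferences are Bradley–Terry with a clipped reward, and context shift affects only the regularization coefficient. This holds up to an explicit critical radius, beyond which no policy beats the reference. It also essentially characterizes KL among $f$-divergences. With an added KL penalty, the optimal density ratio still grows at most linearly in the reward. In contrast, confining the adversary to linear rewards makes the problem intractable. Unless P = NP, no polynomial-time algorithm finds a policy with worst-case win rate $\frac12+\varepsilon$, even when $1-\varepsilon$ is attainable.

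## 1 INTRODUCTION

Reinforcement learning from human feedback (RLHF) fits a Bradley–Terry (BT) reward $r$ to comparisons between responses of a reference policy $\pi_0$. It then tilts $\pi_0$ exponentially toward high reward (Ouyang et al., 2022; Rafailov et al., 2023). Because prompts and users change after deployment, Anonymous (2026) replace this objective with the following game.

*1st Step: Alignment.* The learner commits to a policy $\pi$.

*2nd Step: Joint shift.* An adversary changes the context distribution and the preference model. The law of a labeled comparison between two responses of $\pi_0$ may move by at most $\delta$ in KL divergence.

*3rd Step: Evaluation.* The learner receives the win rate of $\pi$ against $\pi_0$ in the new environment, minus a KL penalty with coefficient $\beta$.

That work proposes an algorithm, JoRAL, and studies its sample complexity. We ask what the optimal policy of the game is. There are three obstacles.

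First, the win rate is nonlinear in the reward, and the budget couples all contexts and all response pairs.

Second, the available dual (Anonymous, 2026, Lemma 2) holds the preference model at its nominal value, so it describes context shift only. It can report a value near $1$ when the true worst case is near $0$ (Section 4).

Third, the shifted rewards in that work are linear in given features, so the uncertainty set need not be convex. We study both this *linear* adversary and the *unrestricted* one, which may choose any preference model.

**Our contributions.** We use a feature specific to this game: the policy that generates the comparisons is also the opponent. This forces the adversary's best reply to $\pi$ to be a BT model with reward $r-t\,\pi/\pi_0$ for a scalar $t$. We prove the following.

- For the unrestricted adversary, $\beta=0$ and $\delta$ below a critical radius $\delta^*$, the unique optimal policy is $\pi_0\cdot(r-\tau)_+/t$, the solution of χ²-regularized RLHF (Theorem 1). It is also optimal against the linear adversary with one-hot features.
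- The radius $\delta^*$ has a closed form. It is the same for both adversaries, every feature map and every $\beta$ (Theorem 2).
- For $\beta>0$, the optimal ratio $\pi/\pi_0$ against the unrestricted adversary is a $1/\delta$-Lipschitz function of the reward (Theorem 3).
- For general features, the linear problem is NP-hard to approximate better than by returning $\pi_0$ (Theorem 4).
- The χ² solution essentially characterizes KL among smooth $f$-divergences (Theorem 5).

### 1.1 Related works

The closest work is Anonymous (2026), whose objective we adopt. Xu et al. (2025) and Mandal et al. (2025) give estimation and convergence guarantees for other DR alignment objectives. Ahmed et al. (2026) place a Bernoulli-KL ball around a preference kernel, let the opponent be adversarial, and solve a proxy game iteratively. To our knowledge, no earlier work finds the optimal policy under a KL ball of preference models in closed form.

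**χ²-regularization.** The policy in Theorem 1 is not new. Huang et al. (2024) use χ²-regularization against overoptimization. Huang et al. (2025) study exactly this policy, sample from it by rejection, and prove that its regret is optimal up to constants under mean-squared reward error. We show that it is exactly and uniquely optimal, instance by instance, in a problem with no squared error and no assumption that the shifted preferences come from a reward. Wang et al. (2026) derive a different water-filling policy for minimax regret under $\ell_1$ reward perturbations.

**DR optimization.** Our duality argument applies exponential tilting (Csiszár, 1975; Hu & Hong, 2013), and reflects the maximum-entropy property of BT models (Joe, 1988). Clipping also appears in the least favorable distributions of Huber (1965). The critical radius is analogous to the stability measure of Gupta & Rothenhäusler (2023). Our hardness proof reduces from Guruswami & Lee (2018) and uses the selector argument of Selman (1979).

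## 2 DISTRIBUTIONALLY ROBUST ALIGNMENT

**Assumption 1.** *The context set $\mathcal S$ and the response set $\mathcal A$ are finite. The context distribution $P_S$ and the reference policy $\pi_0$ have full support. The reward $r(s,\cdot)$ is nonconstant for some $s$.*

A *preference model* is any $p\ge 0$ with $p(a\succ a'\mid s)+p(a'\succ a\mid s)=1$. The BT model with reward $u$ is $P_u(a\succ a'\mid s)=\sigma(u(s,a)-u(s,a'))$. An *environment* $Q=Q_S\times\pi_0\times\pi_0\times p$ is the law of a context, two independent reference responses, and a label naming the winner.

The nominal environment is $P=P_S\times\pi_0\times\pi_0\times P_r$, and we write $D(Q)=D_{\rm KL}(Q\|P)$. The set $\mathcal E$ of environments is a polytope, since $Q$ is linear in $(Q_S,Q_Sp)$. The function $D$ is continuous and convex on $\mathcal E$.

### 2.1 Distributionally robust alignment formulation

Let $y_p(s,a)=\mathbb E_{A'\sim\pi_0(\cdot|s)}\,p(a\succ A'\mid s)$. The win rate and the penalty are

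$$W(\pi,Q)=\mathbb E_{S\sim Q_S,\,A\sim\pi(\cdot|S)}\,y_p(S,A),\qquad K(\pi)=\mathbb E_{P_S}D_{\rm KL}\big(\pi(\cdot|S)\,\|\,\pi_0(\cdot|S)\big).$$

The function $W$ is affine in each argument, and $W(\pi_0,Q)=\frac12$.

For $\delta>0$, the unrestricted uncertainty set is $\mathcal U_\delta=\{Q\in\mathcal E:D(Q)\le\delta\}$. Suppose $r=\langle\phi^*,\psi\rangle$ for features $\psi(s,a)\in\mathbb R^d$ and $\|\phi^*\|\le B$. The linear set $\mathcal U^\psi_\delta$ consists of those $Q\in\mathcal U_\delta$ with $p=P_{\langle\phi,\psi\rangle}$ for some $\|\phi\|\le B$. For $\beta\ge0$, define

$$\mathcal Q(\pi)=\min_{Q\in\mathcal U_\delta}W(\pi,Q)-\beta K(\pi),\qquad \mathcal Q^\psi(\pi)=\min_{Q\in\mathcal U^\psi_\delta}W(\pi,Q)-\beta K(\pi).\tag{1}$$

The second quantity is Equation (8) of Anonymous (2026), and $\mathcal Q\le\mathcal Q^\psi$ for every $\psi$. That work optimizes over log-linear policies. We optimize over all policies unless stated otherwise.

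For a reward $u$, put

$$H_s(u)=\mathbb E_{A,A'\sim\pi_0(\cdot|s)}\log\cosh\frac{u(s,A)-u(s,A')}{2}.$$

Given a policy $\pi$ with density ratio $w=\pi/\pi_0$ and a number $t>0$, define

$$G(s)=H_s(r)-H_s(r-tw),\qquad \Lambda(\pi,t)=-\log\mathbb E_{P_S}e^{-G(S)}.$$

Let $Q^{\pi,t}$ be the environment with context distribution $P_S(s)e^{\Lambda(\pi,t)-G(s)}$ and preference model $P_{r-tw}$. The next two lemmas are proved in Appendix C.

**Lemma 1** (Tilting identity). *For every policy $\pi$, every $t>0$ and every $Q\in\mathcal E$,*

$$t\big(2W(\pi,Q)-1\big)+D(Q)=\Lambda(\pi,t)+D_{\rm KL}(Q\,\|\,Q^{\pi,t}).\tag{2}$$

**Lemma 2** (Strong duality). *For every policy $\pi$,*

$$\min_{Q\in\mathcal U_\delta}W(\pi,Q)=\frac12+\sup_{t>0}\frac{\Lambda(\pi,t)-\delta}{2t}.$$

*If this value exceeds $\frac12$, the minimizer is unique and equals $Q^{\pi,t}$ for some $t>\delta$.*

Thus cyclic preferences give the adversary no extra power against a policy that robustly beats $\pi_0$.

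## 3 ROBUST ALIGNMENT ALGORITHM

### 3.1 The χ²-regularized policy

For $t>0$, let $\tau_t(s)$ be the unique solution of $\mathbb E_{A\sim\pi_0(\cdot|s)}(r(s,A)-\tau)_+=t$. It is continuous and strictly decreasing in $t$. Define

$$\pi^\chi_t(a\mid s)=\pi_0(a\mid s)\,\frac{(r(s,a)-\tau_t(s))_+}{t}.\tag{3}$$

In each context this policy maximizes $\mathbb E_\pi r-\frac t2\mathbb E_{\pi_0}(\pi/\pi_0-1)^2$ (Huang et al., 2025). Write $Q_t=Q^{\pi^\chi_t,t}$. Its preference model is BT with the clipped reward

$$u_t=r-t\,\pi^\chi_t/\pi_0=\min(r,\tau_t).$$

Finally, set

$$\bar t=\max_s\Big(\mathbb E_{\pi_0}r(s,A)-\min_a r(s,a)\Big),\qquad \delta^*=-\log\mathbb E_{P_S}e^{-H_S(r)}.$$

> **Algorithm 1** Joint-shift robust alignment for $\beta=0$
>
> 1. **Input:** $P_S,\pi_0,r,\delta$.
> 2. If $\delta\ge\delta^*$, return $\pi_0$.
> 3. Solve $D(Q_t)=\delta$ by bisection on $(0,\bar t)$.
> 4. **Output:** $\pi^\chi_t$.

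Each bisection step takes $O(|\mathcal S||\mathcal A|^2)$ arithmetic operations.

### 3.2 Theoretical results

Theorems 1–3 are proved in Appendix D, Theorem 4 in Appendix E, and Theorem 5 in Appendix F.

**Theorem 1** (Exact solution). *The map $t\mapsto D(Q_t)$ is an increasing bijection from $(0,\bar t)$ onto $(0,\delta^*)$. Let $\beta=0$, let $0<\delta<\delta^*$, and let $t$ solve $D(Q_t)=\delta$.*

*(i) The policy $\pi^\chi_t$ is the unique maximizer of $\mathcal Q$, its unique worst case is $Q_t$, and*

$$\max_\pi\mathcal Q(\pi)=\mathbb E_{S\sim Q_t,\,A\sim\pi_0(\cdot|S)}\;\sigma\big((\tau_t(S)-r(S,A))_+\big)>\tfrac12 .$$

*(ii) If the linear class contains $P_{u_t}$, then $\pi^\chi_t$ also maximizes $\mathcal Q^\psi$, with the same value. This always holds for one-hot features.*

The family (3) does not involve $P_S$. Context shift therefore calls for no reweighting of prompts, and enters only through the scalar $t$.

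**Remark 1** (Preference shift alone). If the adversary must keep $Q_S=P_S$, the same proofs apply with $\Lambda=\mathbb E_{P_S}G(S)$, with $\delta^*=\mathbb E_{P_S}H_S(r)$, and with context distribution $P_S$ in $Q^{\pi,t}$. In that case $D(Q)$ is the excess log loss of the reward model $r$ under the true preferences. So (3) is exactly the max-min policy for a fitted reward model whose excess log loss is at most $\delta<\delta^*$.

**Theorem 2** (Critical radius). *Fix $\beta\ge0$ and either objective in (1). Let $\Pi$ be any policy class containing the policies proportional to $\pi_0e^{\eta r}$ for all small $\eta\ge0$. Some policy in $\Pi$ has value above $\frac12$ if and only if $\delta<\delta^*$. If $\delta\ge\delta^*$ and $\beta>0$, the unique optimum is $\pi_0$. Moreover,*

$$\delta^*\le\min\Big\{\tfrac14\,\mathbb E_{P_S}{\rm Var}_{\pi_0}\,r(S,A),\ \ \tfrac12\,\mathbb E_P|r(S,A)-r(S,A')|\Big\}.$$

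This covers any log-linear class containing the parameters $\theta_0+\eta\phi^*$ for small $\eta$, where $\pi_0=\pi_{\theta_0}$. It also limits the meaningful radii. Anonymous (2026) report their best joint-shift results near $\delta=3$. At that radius, (1) can exceed $\frac12$ only if two reference responses differ by more than six logits on average.

**Theorem 3** (Positive KL penalty). *Let $\beta>0$ and $0<\delta<\delta^*$. Then $\mathcal Q$ has a unique maximizer $\pi=w\pi_0$. For some $t>\delta$, writing $q=Q^{\pi,t}_S/P_S$ and $p=P_{r-tw}$,*

$$\pi(a\mid s)\propto\pi_0(a\mid s)\exp\big(q(s)\,y_p(s,a)/\beta\big).\tag{4}$$

*Whenever $r(s,a)\ge r(s,a')$,*

$$0\le w(s,a)-w(s,a')\le\frac{r(s,a)-r(s,a')}{\delta}.$$

In particular, if the rewards in each context have range at most $R$, then $\pi/\pi_0\le1+R/\delta$, however small $\beta$ is.

The linear adversary is weaker, and by Theorem 2 it has the same critical radius. Below that radius, its problem cannot be solved even approximately. Instances and policies in the next theorem are explicit tables of rationals.

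**Theorem 4** (Hardness for linear shifts). *Fix $\delta>0$ and $\varepsilon\in(0,\frac14)$. There are constants $\beta_0,C>0$ such that the following hold for each $\beta\in[0,\beta_0]$, on one-context instances with $\|\psi\|\le C$, $|r|\le C$ and $B\le C\sqrt d$.*

*(i) It is NP-hard to distinguish $\max_\pi\mathcal Q^\psi(\pi)\le\frac12+\varepsilon$ from $\max_\pi\mathcal Q^\psi(\pi)\ge1-\varepsilon$.*

*(ii) Unless P = NP, no polynomial-time algorithm outputs a policy with $\mathcal Q^\psi(\pi)\ge\frac12+\varepsilon$ on every instance whose optimum is at least $1-\varepsilon$.*

The gap is the largest possible, because $\pi_0$ has value $\frac12$ and no policy has value above $1$.

Finally, we ask whether Theorem 1 extends to other divergences $D_f(Q\|P)=\mathbb E_Pf(dQ/dP)$.

**Theorem 5** (Characterization of KL). *Let $f\in C^2(0,\infty)$ with $f''>0$ and $f(1)=0$, and put $f(0)=f(0+)$. Define $\mathcal U_\delta$ using $D_f$, and let $\beta=0$. The following are equivalent.*

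*(a) For every one-context instance and radius with optimal value above $\frac12$, some $\pi^\chi_t$ is optimal.*

*(b) There are $c>0$ and $c'$ such that $f(x)=c\,x\log x+c'(x-1)$ for all $x>\frac12$.*

## 4 A THREE-RESPONSE EXAMPLE

With one context, the population solutions of standard RLHF, DPO and CoRAL (the context-only method of Anonymous, 2026) are proportional to $\pi_0e^{r/\beta}$. Those of IPO (Azar et al., 2024) and of the dual objective optimized by JoRAL are proportional to $\pi_0e^{y/\beta}$, where $y=y_{P_r}$. All of these can lose nearly the whole robust gain, however $\beta$ is tuned. The proof, in Appendix G, uses the familiar device of a rare response with high nominal reward.

**Proposition 1.** *For every $\varepsilon\in(0,\frac14)$ there are a radius $\delta>0$ and an instance with one context, three responses and one-hot features such that, evaluating (1) at $\beta=0$:*

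*(i) some $\pi^\chi_t$ has $\mathcal Q\ge1-\varepsilon$;*

*(ii) every policy proportional to $\pi_0e^{\eta r}$ or $\pi_0e^{\eta y}$, with $\eta\ge0$, has $\mathcal Q^\psi\le\frac12+\varepsilon$;*

*(iii) the greedy policy has nominal win rate at least $1-\varepsilon$ and $\mathcal Q^\psi\le\varepsilon$.*

With one context, the dual expression in Anonymous (2026, Appendix G.1) reduces to the nominal win rate. Part (iii) shows that it does not equal the robust value.

## A NOTATIONS

We write $\sigma(x)=1/(1+e^{-x})$, $x_+=\max(x,0)$, and ${\rm kl}(q\|p)$ for the KL divergence between Bernoulli laws. We use

$${\rm kl}(q\|\sigma(x))\le|x|+1,\qquad {\rm kl}(q\|\sigma(-x))\ge qx-1,\qquad {\rm kl}(q\|p)\ge2(q-p)^2.\tag{5}$$

The first bound follows from convexity in $q$. The second holds because binary entropy is at most $\log2$ and $-\log\sigma(-x)\ge x$. The third is Pinsker's inequality.

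## B CONCLUSION

KL robustness of the win rate to joint shift leads exactly to χ²-regularization, whereas restricting the shifts to linear rewards leads to an inapproximable problem. Our results concern population objectives, and we report no experiments. For a language model, the expectations in Algorithm 1 must be estimated, and we have not analyzed that error. For $\beta>0$, Equation (4) is a fixed-point condition and not a closed form.

## C DEFERRED PROOFS ON DUALITY

### C.1 Proof of Lemma 1

Let $A^+$ and $A^-$ be the winner and the loser under $Q$. Condition on $S=s$, suppress $s$, and put $Y(s)=\mathbb E_{A\sim\pi}y_p(s,A)$. For independent $A,A'\sim\pi_0$,

$$\mathbb E\,w(A^+)=\mathbb E\big[w(A)p(A\succ A')+w(A')p(A'\succ A)\big]=2Y(s).$$

Since $\mathbb E[w(A^+)+w(A^-)]=2$, we get $\frac12\mathbb E[w(A^+)-w(A^-)]=2Y(s)-1$.

Now use $\log\sigma(x)=x/2-\log(2\cosh(x/2))$. The second term is even in $x$, so it does not depend on the label. Hence

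$$\mathbb E\log\frac{P_{r-tw}(A^+\succ A^-)}{P_r(A^+\succ A^-)}=-t\,(2Y(s)-1)+G(s).$$

Add the context log ratio $\Lambda(\pi,t)-G(s)$ and average over $Q_S$:

$$\mathbb E_Q\log\frac{dQ^{\pi,t}}{dP}=\Lambda(\pi,t)-t\,(2W(\pi,Q)-1).$$

The left side equals $D(Q)-D_{\rm KL}(Q\|Q^{\pi,t})$. ∎

### C.2 Proof of Lemma 2

Let $g=\min_{\mathcal U_\delta}(2W-1)$. This is a convex program, and $P$ is strictly feasible. Therefore $g=\max_{\lambda\ge0}\ell(\lambda)$, where

$$\ell(\lambda)=\min_{Q\in\mathcal E}\big\{2W(\pi,Q)-1+\lambda(D(Q)-\delta)\big\}.$$

Moreover, every primal minimizer attains this minimum at an optimal $\lambda$.

By (2), $\ell(1/t)=(\Lambda(\pi,t)-\delta)/t$, and the minimum is attained only at $Q^{\pi,t}$. Since $D$ is bounded, $\ell$ is continuous at $0$. This gives the formula.

Suppose $g>0$. The model $p\equiv\frac12$ shows that $\ell(0)\le0$. So an optimal multiplier has the form $1/t$, and the primal minimizer is $Q^{\pi,t}$. We have $\Lambda(\pi,t)=\delta+tg>\delta$, while (2) at $Q=P$ gives $\Lambda(\pi,t)\le t$. Hence $t>\delta$. ∎

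## D DEFERRED PROOFS ON THE OPTIMAL POLICY

### D.1 Proof of Theorem 1

Write $D_t=D(Q_t)$ and $g_t=2W(\pi^\chi_t,Q_t)-1$.

*Step 1: Saddle point.* Under a BT model with reward $u$, the quantity $y_{P_u}(s,a)$ is, for fixed $s$, a strictly increasing function of $u(s,a)$. The reward $u_t(s,\cdot)$ attains its maximum $\tau_t(s)$ exactly where $r\ge\tau_t$. Also, $Q_t$ gives positive mass to every context. So the maximizers of $W(\cdot,Q_t)$ are exactly the policies supported on $\{r\ge\tau_t\}$. These include $\pi^\chi_t$, and their win rate is

$$\mathbb E_{S\sim Q_t,\,A\sim\pi_0}\,\sigma\big(\tau_t(S)-u_t(S,A)\big),$$

which is the expression in (i).

In the other direction, (2) gives, for every $Q\ne Q_t$,

$$t\big(2W(\pi^\chi_t,Q)-1\big)+D(Q)>t g_t+D_t.\tag{6}$$

So $Q_t$ is the unique minimizer of $W(\pi^\chi_t,\cdot)$ on $\{D\le D_t\}$. Thus $(\pi^\chi_t,Q_t)$ is a saddle point at radius $D_t$.

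*Step 2: The range of radii.* The map $t\mapsto Q_t$ is continuous. As $t\downarrow0$, we have $\tau_t(s)\uparrow\max_ar(s,a)$, so $u_t\to r$ and $D_t\to0$. At $t=\bar t$, we have $\tau_t(s)\le\min_ar(s,a)$ for every $s$, so $u_{\bar t}(s,\cdot)$ is constant. Hence $g_{\bar t}=0$, and (2) gives $D_{\bar t}=\Lambda(\pi^\chi_{\bar t},\bar t)=\delta^*$.

Let $\bar s$ attain the maximum defining $\bar t$. For $t\in(0,\bar t]$, the range of $u_t(\bar s,\cdot)$ has length $\tau_t(\bar s)-\min_ar(\bar s,a)$. This is strictly decreasing in $t$, so the environments $Q_t$ are distinct.

Let $t<t'\le\bar t$. Apply (6) at $t$ with $Q=Q_{t'}$, and at $t'$ with $Q=Q_t$. Bounding the win rates by the best-response property of Step 1 gives

$$t\,(g_t-g_{t'})<D_{t'}-D_t<t'\,(g_t-g_{t'}).$$

It follows that $g_t>g_{t'}$, and then that $D_{t'}>D_t$. This proves the bijection. It also shows that $g_t>0$ for $t<\bar t$.

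*Step 3: Uniqueness.* Let $\pi=w\pi_0$ be optimal at $\delta=D_t$, where $t<\bar t$. Then

$$W(\pi,Q_t)\ge\mathcal Q(\pi)=W(\pi^\chi_t,Q_t)\ge W(\pi,Q_t).$$

So $\pi$ is supported on $\{r\ge\tau_t\}$, and $Q_t$ is a worst case for $\pi$. By Lemma 2, $Q_t=Q^{\pi,t'}$ for some $t'>0$.

Rewards with the same BT model differ by a function of the context. With $w_t=\pi^\chi_t/\pi_0$, this gives $tw_t-t'w=c(s)$. Averaging over $\pi_0(\cdot|s)$ shows that $c(s)=t-t'$ for every $s$.

Since $t<\bar t$, a lowest-reward response at $\bar s$ has $r<\tau_t$. Both $w$ and $w_t$ vanish there. Hence $t=t'$ and $w=w_t$.

*Step 4: Linear shifts.* If $Q_t\in\mathcal U^\psi_\delta$, the saddle point of Step 1 is also a saddle point over the smaller set.

For one-hot features, let $\phi$ be $u_t$ minus its unweighted mean in each context. It induces $P_{u_t}$. Since clipping contracts differences,

$$\|\phi\|^2=\frac1{2|\mathcal A|}\sum_{s,a,a'}\big(u_t(s,a)-u_t(s,a')\big)^2\le\frac1{2|\mathcal A|}\sum_{s,a,a'}\big(r(s,a)-r(s,a')\big)^2\le\|\phi^*\|^2.$$

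Thus $\|\phi\|\le B$. ∎

### D.2 Proof of Theorem 2

The environment $Q_{\bar t}$ has $D(Q_{\bar t})=\delta^*$ and $p\equiv\frac12$, which is the linear model with $\phi=0$. If $\delta\ge\delta^*$, it lies in both uncertainty sets. Every policy then has value at most $\frac12-\beta K(\pi)$, while $\pi_0$ has value $\frac12$.

Suppose $\delta<\delta^*$, and let $\pi^\eta\propto\pi_0e^{\eta r}$. As $\eta\downarrow0$, its density ratio satisfies

$$w^\eta=1+\eta\,(r-\mathbb E_{\pi_0}r)+O(\eta^2),$$

and $K(\pi^\eta)=O(\eta^2)$. Hence $r-w^\eta/\eta$ is a function of $s$ plus $O(\eta)$. Since $H_s$ ignores additive constants, $\Lambda(\pi^\eta,1/\eta)\to\delta^*$. By Lemma 2,

$$\mathcal Q^\psi(\pi^\eta)\ge\mathcal Q(\pi^\eta)\ge\tfrac12+\tfrac\eta2\big(\delta^*-\delta-o(1)\big)-O(\beta\eta^2).$$

This exceeds $\frac12$ for small $\eta>0$.

Finally, Jensen's inequality gives $\delta^*\le\mathbb E_{P_S}H_S(r)$. The stated bound follows from $\log\cosh(x/2)\le\min(x^2/8,|x|/2)$. ∎

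### D.3 Proof of Theorem 3

The function $\mathcal Q$ is continuous and strictly concave, so it has a unique maximizer $\pi$. By the minimax theorem, $W-\beta K$ has a saddle point $(\pi,Q)$. Theorem 2 gives $W(\pi,Q)\ge\mathcal Q(\pi)>\frac12$. Lemma 2 then gives $Q=Q^{\pi,t}$ with $t>\delta$.

In each context, $\pi$ maximizes $q(s)\mathbb E_\pi y_p-\beta D_{\rm KL}(\pi\|\pi_0)$ with $q$ and $p$ held fixed. This yields (4).

Put $u=r-tw$. By (4), the differences $w(s,a)-w(s,a')$ and $u(s,a)-u(s,a')$ have the same sign. They also satisfy

$$r(s,a)-r(s,a')=\big[u(s,a)-u(s,a')\big]+t\,\big[w(s,a)-w(s,a')\big].$$

If the left side is nonnegative, both brackets are nonnegative. The claim follows from $t>\delta$. ∎

## E DEFERRED PROOF OF HARDNESS

We use Theorem 1.1 of Guruswami & Lee (2018), with their parameters $Q=2$ and $\epsilon=1/k$.

**Lemma 3** (Guruswami & Lee). *For every integer $k\ge2$ there are $\gamma>0$ and a polynomial-time map from Boolean formulas to $2k$-uniform hypergraphs $(V,E)$, with probability weights $\mu$ on $V$ and $\nu$ on $E$, such that:*

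- *if the formula is satisfiable, some $k$-coloring of $V$ gives every edge a vertex of each color;*
- *otherwise, every $I\subseteq V$ with $\mu(I)\ge1/k$ contains edges of total weight at least $\gamma$.*

*Proof of Theorem 4.* Set $k=\lceil4/\varepsilon\rceil$ and take $\gamma$ from Lemma 3. Choose, in this order, a rational $\zeta\in(0,\frac1{4k}]$, an integer $M\ge k$, and a rational $\xi\in(0,\frac1{4k}]$ such that

$$4\zeta\le\tfrac\delta2,\qquad \zeta\gamma\big(2kM\sigma(-2k^2)-1\big)>\delta,\qquad 4\xi\big((2k+1)M+1\big)\le\tfrac\delta2.\tag{7}$$

Put $\beta_0=1/(k\log(1/\xi))$. All these constants depend only on $\delta$ and $\varepsilon$.

*The instance.* Given formulas $F_1,F_2$, let $(V_j,E_j,\mu_j,\nu_j)$ be their hypergraphs, taken disjoint. Index the coordinates of $\mathbb R^d$ by $V_1\cup V_2$, with basis vectors $\mathbf e_v$. Set $\phi^*=M\mathbf 1$ and $B=4kM\lceil\sqrt d\rceil$. There is one context. The responses are as follows, omitting any of zero mass.

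| Response | $\psi$ | $\pi_0$ | $r$ |
|---|---|---|---|
| neutral response $o$ | $0$ | $1-2\zeta-2\xi$ | $0$ |
| edge $e\in E_j$ | $-\sum_{v\in e}\mathbf e_v$ | $\zeta\,\nu_j(e)$ | $-2kM$ |
| vertex $v\in V_j$ | $\mathbf e_v$ | $\xi\,\mu_j(v)$ | $M$ |

Note that $\pi_0(o)\ge1-1/k$ and $\sigma(-M)\le\sigma(-k)\le1/k$.

*Claim 1. If $F_j$ is unsatisfiable, the policy $\mu_j$ has $\mathcal Q^\psi(\mu_j)\ge1-4/k$.*

Let $\phi$ be feasible, and put $I=\{v\in V_j:\phi_v\le k\}$. An edge inside $I$ has shifted reward at least $-2k^2$. By (5), its comparison with $o$ has divergence at least $2kM\sigma(-2k^2)-1$.

If $\mu_j(I)\ge1/k$, such comparisons have total probability at least $2\pi_0(o)\zeta\gamma\ge\zeta\gamma$. By (7) this exceeds the budget. Therefore $\mu_j(I)<1/k$, and $\mu_j$ wins with probability at least

$$(1-1/k)\,\pi_0(o)\,\sigma(k)\ge1-3/k.$$

Its penalty is $\beta\log(1/\xi)\le1/k$, which proves the claim.

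*Claim 2. Suppose a policy $\pi$ puts mass $m_{\rm s}$ on vertices of satisfiable formulas and mass $m_{\rm u}$ on vertices of unsatisfiable formulas. Then*

$$\mathcal Q^\psi(\pi)\le\frac12+\frac{m_{\rm u}-m_{\rm s}}2+\frac3k.\tag{8}$$

Fix a coloring from Lemma 3 for each satisfiable formula. For each color $i$, define $\phi^i$ as follows. On vertices of satisfiable formulas, it equals $(4k-1)M$ at color $i$ and $-M$ at the other colors. On all remaining vertices it equals $M$. Then $\|\phi^i\|\le B$. Every edge has shifted reward at most $-2kM$, because $(4k-1)M-(2k-1)M=2kM$.

We check that $\phi^i$ is within the budget.

- An edge beats $o$ with probability at most its nominal probability $\sigma(-2kM)\le\frac12$. Such a comparison has divergence at most ${\rm kl}(0\|\sigma(-2kM))\le\log2$.
- Two edges are nominally tied, so their comparison has divergence at most $\log2$. These first two kinds of comparison have total probability at most $4\zeta$.
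- Comparisons involving a vertex have total probability at most $4\xi$. By (5), each has divergence at most $(2k+1)M+1$.

The comparison of $o$ with itself costs nothing. By (7), the total is at most $\delta$.

Now choose $i$ uniformly at random, and consider the average probability of beating $o$. It is at most $\frac12$ for $o$ and for every edge. It is at most $1/k+\sigma(-M)\le2/k$ for a vertex of a satisfiable formula, and at most $1$ for any other vertex. The opponent differs from $o$ with probability at most $1/k$. Bounding the minimum over $i$ by the average gives (8).

*Part (i).* Take $F_1=F_2=F$. If $F$ is unsatisfiable, the optimum is at least $1-\varepsilon$ by Claim 1. If $F$ is satisfiable, it is at most $\frac12+3/k<\frac12+\varepsilon$ by Claim 2.

*Part (ii).* Suppose such an algorithm exists. Given $F_1,F_2$, run it on our instance with a polynomial time limit. Select the formula whose vertices receive less mass. In case of a tie or an invalid output, select either formula.

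If exactly one formula is satisfiable, Claim 1 shows that the optimum is at least $1-\varepsilon$. The output then has value at least $\frac12+\varepsilon$, so (8) forces $m_{\rm u}>m_{\rm s}$. Thus the procedure selects a satisfiable formula whenever at least one of the two is satisfiable.

Given any formula, apply the procedure to its two restrictions on one variable, keep the selected restriction, and repeat. The final assignment satisfies the formula if any assignment does. Hence P = NP. ∎

## F DEFERRED PROOF ON GENERAL $f$-DIVERGENCES

*Proof of Theorem 5.* **(b) implies (a).** Clipping moves every comparison probability toward $\frac12$ without crossing it. With one context, this gives $dQ_t/dP>\frac12$ everywhere. So $D_f(\cdot\|P)=cD$ in a neighborhood of $Q_t$.

If $\delta\ge c\delta^*$, then $Q_{\bar t}$ is feasible and the optimal value is $\frac12$. Otherwise, choose $t$ with $cD(Q_t)=\delta$. By (6), $Q_t$ is a local minimizer of the affine function $W(\pi^\chi_t,\cdot)$ on the convex $f$-ball. It is therefore a global minimizer, and $(\pi^\chi_t,Q_t)$ remains a saddle point.

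**(a) implies (b).** Put

$$d(z,\rho)=\sigma(\rho)\,f\Big(\frac z{\sigma(\rho)}\Big)+\sigma(-\rho)\,f\Big(\frac{1-z}{\sigma(-\rho)}\Big).$$

Fix $q\in(\frac12,1)$ and let $\rho_0=\sigma^{-1}(q)$. For $\rho>\rho_0$, define

$$h(\rho)=-\partial_zd(q,\rho)=f'\Big(\frac{1-q}{\sigma(-\rho)}\Big)-f'\Big(\frac q{\sigma(\rho)}\Big)>0.$$

Take any $\rho_0<\rho_1<\rho_2<\rho_3$. Consider a response $o$ with reward $0$ and mass $1-3m$, and three responses with rewards $\rho_i$ and mass $m$ each. Use the radius $\delta=2m(1-3m)\sum_id(q,\rho_i)$.

Let $z_i$ be the shifted probability that response $i$ beats $o$. The other comparisons have nonnegative cost and can be left unchanged for free. So the feasible vectors $z$ form exactly the set

$$Z=\Big\{z\in[0,1]^3:\ \sum_id(z_i,\rho_i)\le\sum_id(q,\rho_i)\Big\}.$$

As $m\to0$, the robust value converges, uniformly in $\pi$, to

$$\frac{\pi(o)}2+\min_{z\in Z}\sum_i\pi(i)z_i .$$

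This limit is at most $q$, because $(q,q,q)\in Z$. Equality holds exactly when $\pi(o)=0$ and $(q,q,q)$ is a minimizer. By the Lagrange conditions, this means $\pi(i)\propto h(\rho_i)$. The limit therefore has a unique maximizer, and the optimal policies converge to it.

For small $m$, (a) gives an optimal policy of the form (3). Its three masses $\pi(i)$ are then positive, hence affine in $\rho_i$. Passing to the limit shows that the points $(\rho_i,h(\rho_i))$ are collinear. Since the $\rho_i$ were arbitrary, $h$ is affine on $(\rho_0,\infty)$.

Direct computation gives $h(\rho_0+)=0$ and $h'(\rho_0+)=f''(1)=:c$. So $h(\rho)=c(\rho-\rho_0)$. With $x=(1-q)/\sigma(-\rho)$ and $x'=q/\sigma(\rho)$, this reads

$$f'(x)-f'(x')=c\log(x/x').$$

Solving for $q$ gives $q=x'(x-1)/(x-x')$. Hence every pair $0<x'<1<x$ with $1/x+1/x'<2$ arises in this way.

Letting $x'\uparrow1$ gives $f'(x)=f'(1)+c\log x$ for all $x>1$. Any $x'\in(\frac12,1)$ can be paired with a large $x$, which extends this formula to $(\frac12,1)$. Integrating gives (b). ∎

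## G PROOF OF PROPOSITION 1

Let $L>0$, $\kappa\in(0,1)$ and $m\in(0,\frac14]$. Take responses $a_0,a_1,a_2$ with masses $(1-m-\kappa m,\ m,\ \kappa m)$ and rewards $(0,L,2L)$. Set $\delta=2\kappa m(2L+1)$.

The pair $\{a_0,a_1\}$ is compared with probability at least $m$. By Pinsker's inequality, every $Q\in\mathcal U_\delta$ has $p(a_1\succ a_0)\ge\sigma(L)-\sqrt{\kappa(2L+1)}$. The policy that always outputs $a_1$ therefore shows that

$$\max_\pi\mathcal Q(\pi)\ge(1-2m)\Big(\sigma(L)-\sqrt{\kappa(2L+1)}\Big).\tag{9}$$

The shifted reward $(0,L,-L)$ has smaller norm than $r$. It changes only the comparisons involving $a_2$, which have probability at most $2\kappa m$. By (5) it is feasible. Hence, for every policy,

$$\mathcal Q^\psi(\pi)\le\tfrac12+\big(\pi(a_1)-\pi(a_2)\big)\big(\sigma(L)-\tfrac12\big)+2m.\tag{10}$$

Let $\pi\propto\pi_0e^{\eta F}$, where $F$ is $r$ or $y$, and put

$$b=\frac{F(a_1)-F(a_0)}{F(a_2)-F(a_1)}>0.$$

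For $F=r$ we have $b=1$. For $F=y$, the ratio $b$ tends to $(\sigma(L)-\frac12)/(\sigma(2L)-\sigma(L))$ as $m\to0$.

If $\pi(a_1)>\pi(a_2)$, then $e^{\eta(F(a_2)-F(a_1))}<1/\kappa$. This gives

$$\pi(a_1)\le\frac{\pi(a_1)}{\pi(a_0)}\le2m\kappa^{-b}.$$

In either case, (10) yields $\mathcal Q^\psi(\pi)\le\frac12+m\kappa^{-b}+2m$, uniformly in $\eta$.

The greedy policy outputs $a_2$. Its nominal win rate is at least $(1-2m)\sigma(2L)$. By (10), its robust value is at most $\sigma(-L)+2m$.

Choose $L$ large, then $\kappa$ small, then $m$ small. This proves (ii) and (iii), and makes the right side of (9) at least $1-\varepsilon$. Theorem 2 then gives $\delta<\delta^*$, and Theorem 1 gives (i). ∎
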